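# Feedback Delay in Crosspoint-Buffered Switches: A Square-Root Law for the Buffer Size

Claude

*Autonomous unpublished manuscript*

**Abstract**—Ye, Shen and Panwar showed that one-cell crosspoint buffers can carry the coordination needed for 100% throughput, and observed delays close to those of an output-queued switch. Their inputs see the buffers without delay. We determine how far this can be extended when the feedback takes $D$ slots and each buffer holds $K$ cells. We assume Bernoulli traffic with known rates, port loads at most $1-\epsilon$, and no speedup. For lossless schedulers, we compare the optimal backlog per port with its zero-delay value plus $1/\epsilon$. The worst-case ratio, over all switch sizes and traffic patterns, is $\Theta(1+D/K^2)$. Buffers of order $\sqrt D$ are therefore necessary and sufficient to keep it bounded. At a fixed load, order $\log D$ cells are necessary and sufficient for bounded worst-case backlog. The lower bounds allow unlimited messages subject to the same delay. Even with speculative transmission and retransmission, order $\sqrt D$ cells remain necessary to match output queueing within a constant factor at all loads.

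**Index Terms**—crosspoint buffered switch, flow control, round-trip time, buffer sizing, lower bound.

## I. Introduction

In a large switch, the linecards are many cell times away from the fabric. An input must then choose which cell to send before it learns what happened to its recent cells. Memory inside the fabric can absorb this uncertainty, but it is expensive, since an $N\times N$ crosspoint buffered switch has $N^2$ buffers.

Most of the theory of these switches neglects the distance. Simple distributed schedulers give 100% throughput with a speedup of two [2]. Without speedup, backpressure approaches full throughput as the buffers grow [3], and two-cell buffers support known rates [4]. Ye, Shen and Panwar [1] proposed DISQUO, in which ports coordinate mainly by observing one-cell buffers. In their simulations, its delay is close to that of an output-queued switch, and larger buffers help very little. They note that the linecard delay matters in large switches, and suggest handling it with frames. This leaves open whether some scheduler can retain both the small buffers and the low delay.

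Three approaches to long round trips are established. Credit-based flow control needs a round trip of buffering to sustain a flow at the line rate [5], [6]. Request-grant scheduling works with very small buffers, but cells wait for their grants [7]. Speculative flow control sends without credit and retransmits rejected cells [8]. These works design and evaluate particular protocols. We know of no earlier lower bound on the tradeoff between buffer size and backlog that covers all protocols. Work on optimal queue-size scaling [9], [10] assumes instantaneous control. The square-root rule of [11] concerns the number of TCP flows and is a different phenomenon.

We let each input know its own arrivals at once, and everything else after $D$ slots. Consider the least backlog per port that a lossless scheduler with known rates can achieve. Let $W(K,D,\epsilon)$ be its worst case over all switch sizes and all Bernoulli traffic with port loads at most $1-\epsilon$, where $0<\epsilon\le 3/4$. We prove that
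$$
c\Big(\frac1\epsilon+\frac DK e^{-C\epsilon K}\Big)\le W(K,D,\epsilon)\le C_\alpha\Big(\frac1\epsilon+\frac DK(\epsilon K)^{-\alpha}e^{-c_\alpha\epsilon K}\Big). \tag{1}
$$
The lower bound holds for all $K$ and $D$. The upper bound holds for any fixed $\alpha\in(0,1]$, provided that $K\ge K_0(\alpha)$ and $\epsilon\ge K^{-2/\alpha}$. The term $1/\epsilon$ is the order of the backlog of an output-queued switch under uniform traffic.

In particular, every lossless one-cell scheduler, including any lossless framed version of DISQUO, has backlog $\Omega(D)$ per port under uniform traffic with $N=D$ and load at least $1/4$. On the other hand, a full round trip of buffering is far more than is needed. For all $K$ and $D$, we show that the worst-case penalty caused by the feedback delay is $\Theta(1+D/K^2)$. We also show that speculation does not lower the threshold $\sqrt D$.

The reason for the square root is that the mean traffic of a flow can be cleared by service promised in advance. Only the fluctuation during one round trip needs buffer space. Fixed promises alone would create a separate heavy-traffic queue for every flow. Our scheduler, TICQ, uses the promises to prevent overflow while still pooling the capacity of each port.

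Section II gives the model and the tools. Section III proves the lower bounds. Section IV describes TICQ, and Section V bounds its backlog and derives the square-root law. Section VI concludes. The longer proofs are in the Appendix.

## II. Preliminaries

The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute in Section III and depend only on $\alpha$ afterwards.

### A. Crosspoint Buffered Switch with Feedback Delay

A *flow* $e=(i,j)$ has a virtual output queue (VOQ) at input $i$ and a buffer of $K\ge1$ cells at crosspoint $(i,j)$. The switch starts empty. In each slot, cells arrive, then each input writes at most one cell into its row of buffers, and then each output reads at most one cell from its column. Queue lengths are measured at the end of a slot.

**Definition 1.** Under *Bernoulli traffic* $\lambda$, input $i$ receives at most one cell per slot, and receives a cell for output $j$ with probability $\lambda_{ij}$. Arrivals are independent over inputs and slots. The traffic has *slack* $\epsilon\in(0,3/4]$ if all row and column sums of $\lambda$ are at most $\rho=1-\epsilon$. It is *uniform* if $\lambda_{ij}=\rho/N$.

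**Definition 2.** In a *$D$-scheduler*, all ports know $\lambda$ and share a random seed that is independent of the arrivals. The action of an input in slot $t$ may also depend on its own arrivals up to slot $t$ and on all arrivals up to slot $t-D$. The action of an output may depend on all arrivals up to slot $t$. The scheduler is *lossless* if, with probability one, no cell is written into a full buffer.

An input can thus reconstruct the whole history of the switch up to slot $t-D$. The definition covers any implicit or explicit message passing with round-trip time $D$. The forward propagation time is absorbed by shifting the input clocks, so cells in flight are not counted. A $0$-scheduler is centralized.

**Definition 3.** Let $Q(t)$ be the number of cells in all VOQs and buffers. The *backlog per port* is
$$\bar Q=\limsup_{n\to\infty}\frac1{nN}\sum_{t=1}^n E\,Q(t).$$
Its infimum over lossless $D$-schedulers is $Q^*(\lambda,K,D)$. The supremum of $Q^*$ over all $N$ and all $\lambda$ with slack $\epsilon$ is $W(K,D,\epsilon)$.

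When all inputs have load $\rho$, Little's law identifies $\bar Q/\rho$ with the mean queueing delay. No switch holds fewer cells than an output-queued switch. For uniform traffic with $N\ge2$, the formula of [12] therefore gives
$$\bar Q\ge\Big(1-\frac1N\Big)\frac{\rho^2}{2\epsilon}\ge\frac1{64\epsilon}. \tag{2}$$

### B. Probabilistic Tools

**Lemma 1.** Consider a finite sequence of independent Bernoulli variables with total mean at most $v$. Let $\xi$ be the largest absolute deviation of a sum of consecutive terms from its mean. Then
$$P(\xi\ge z)\le 2\exp\Big(-\frac{z^2}{8v+4z}\Big), \tag{3}$$
and, for $q\ge1$ and $z\ge4q$,
$$P(\xi\ge z)\le 2\,(8qv/z^2)^q. \tag{4}$$

*Proof:* If $\xi\ge z$, some prefix sum deviates by at least $z/2$. Put $x=z/(2v)$. The maximal form of Bennett's inequality [13] bounds the probability of this by
$$2e^{-v[(1+x)\ln(1+x)-x]}\le2(1+x)^{-z/4}.$$
Now use $\ln(1+x)\ge x/(1+x)$ for (3), and $(1+x)^{z/(4q)}\ge xz/(4q)$ for (4). ∎

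We use two further published results.

*Kingman's bound* [14]. If a random walk from $0$ has i.i.d. increments with mean $-\delta<0$ and variance $\sigma^2$, its supremum has mean at most $\sigma^2/(2\delta)$.

*Store-and-forward allocation* ([9, Sec. 4], building on [15], [16]). Suppose that jobs of unit size arrive on routes as independent Poisson processes. Serving a route at some rate consumes that rate at each of its resources. Suppose that every resource $g$ has utilization $\rho_g<1$. Then there is a feasible rate allocation, depending only on the current job counts, with a stationary regime in which the mean total number of jobs is $\sum_g\rho_g/(1-\rho_g)$.

### C. Lanes and Tokens

Given rates with sum at most one, Tijdeman's theorem [17] provides disjoint sets of slots, one for each rate $r$, whose counts in $[1,t]$ differ from $rt$ by less than $1$ for all $t$. We call these sets *lanes*. Applying the theorem inside a lane splits it into *sublanes*. A lane or sublane of rate $r$ has between $rL-4$ and $rL+4$ slots in any interval of $L$ slots.

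A *token channel* consists of a queue at an input, space in a crosspoint buffer, a set of write slots and a set of read slots. Each of these slots is used whenever a cell is available for it. We write $A(s,t]$ for the number of arrivals in slots $s+1,\dots,t$, and use the same notation for other increments.

**Lemma 2.** Let $S$ be nondecreasing. Suppose that the numbers of write slots and of read slots in every interval $(s,t]$ are within $\Delta$ of $S(s,t]$. Then the channel never holds more than $2\Delta+1$ cells in the buffer, and its total backlog at time $t$ is at most
$$\max_{0\le s\le t}\big\{A(s,t]-(S(s,t]-2\Delta)^+\big\}.$$

*Proof:* Let $t'\le t$ be the last time the buffer was empty. Every read slot in $(t',t]$ is used, so the buffer holds at most $2\Delta$ cells at time $t$. The next write adds at most one. Let $s\le t'$ be the last time up to $t'$ that the input queue was empty. The backlog equals $A(s,t]$, minus the number of write slots in $(s,t']$, minus the number of read slots in $(t',t]$. ∎

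The next lemma is the greedy rounding argument of Dietz and Sleator [18].

**Lemma 3.** Let $S_1,\dots,S_n$ be nondecreasing functions of continuous time that vanish at $0$, and whose sum grows at rate at most $r$. Slots of a lane of rate $r$ can be assigned to the indices so that index $e$ receives $S_e(s,t]$ slots in every interval $(s,t]$, up to an error of $\ln(n+1)+3$. The assignment of slot $t$ depends only on the functions on $[0,t]$.

*Proof:* See Appendix A. ∎

## III. Lower Bounds

### A. Lossless Schedulers

During one round trip, no input can rule out that all the others are sending as much as their protocols permit.

**Lemma 4.** Let the traffic be uniform, let $D\ge1$, and let $A$ be binomial with parameters $D$ and $\rho/N$. Every lossless $D$-scheduler satisfies
$$\bar Q\ge N\,E\,(A-D/N-K)^+.$$

*Proof:* Fix $t\ge D$ and an output $j$. Condition on the seed and on the arrivals up to slot $t-D$. The number of writes to crosspoint $(i,j)$ in $(t-D,t]$ is then a function of the arrivals at input $i$ in that interval. Let $x_i$ be the maximum of this function.

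The inputs are independent, so with positive probability they all attain their maxima together. The column stores at most $NK$ cells, and the output reads at most $D$ cells in the interval. Losslessness therefore gives $\sum_i x_i\le NK+D$.

At time $t$, the VOQ of flow $(i,j)$ holds at least $(A_{ij}(t-D,t]-x_i)^+$ cells. The function $x\mapsto E(A-x)^+$ is convex and nonincreasing. Hence the VOQs for output $j$ hold at least $N\,E(A-K-D/N)^+$ cells in expectation. Average over $j$ and $t$. ∎

**Theorem 1.** Let $\kappa=\min\{K,1/\epsilon\}$ and $D\ge4K\kappa$. Under uniform traffic with $N=\lfloor D/(K\kappa)\rfloor$, every lossless $D$-scheduler has
$$\bar Q\ge c\,(D/K)\,e^{-C\epsilon K}.$$
The lower bound in (1) holds for all $K\ge1$, $D\ge0$ and $\epsilon\in(0,3/4]$.

*Proof:* We have $N\ge4$, and $m=D/N$ lies in $[K\kappa,2K\kappa]$. Let $l=\lceil m+2K\rceil$. Then $EA\le l\le4m\le D$, and
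$$l-EA\le\epsilon m+3K\le5K,\qquad \operatorname{Var}A\ge 3K\kappa/16.$$
Slud's inequality [19] applies to a binomial variable with success probability at most $1/4$ and to an integer $l$ between its mean and its number of trials. It states that $P(A\ge l)$ is at least the standard normal tail at $(l-EA)/\sqrt{\operatorname{Var}A}$.

Here this point is at most $12\sqrt{K/\kappa}=12\sqrt{\max\{1,\epsilon K\}}$. Thus $P(A\ge l)\ge ce^{-C\epsilon K}$. Lemma 4 gives $\bar Q\ge NK\,P(A\ge l)$, and $NK\ge D/(2\kappa)\ge D/(2K)$. This proves the first claim.

Combining it with (2) gives the lower bound in (1). If $D<4K\kappa$, then $D/K<4/\epsilon$, and (2) alone suffices. ∎

### B. Speculative Schedulers

Lemma 4 relies on an unlikely event, so one might hope to escape it by tolerating rare overflows. In a *speculative* $D$-scheduler, an input may transmit in each slot a copy of any one cell it has received, including a cell it has sent before. The fabric accepts or discards the copy, and must discard it if the buffer is full. A cell is accepted at most once. It counts as part of its VOQ until it is accepted, and then stays in the buffer until it is read. The information available to the ports is as in Definition 2.

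**Theorem 2.** Let $D\ge(200K)^2$, $\epsilon=1/(100\sqrt D)$ and $N=\lfloor\sqrt D/(100K)\rfloor$. Under uniform traffic, every speculative $D$-scheduler has
$$\bar Q\ge c\,\Big(\frac D{K^2}\Big)^{1/4}\frac1\epsilon .$$

*Proof:* Assume that $\bar Q<\infty$. Since $EQ(t)$ grows by at most $N$ per slot and has bounded averages, $EQ(t)=O(\sqrt t)$. Hence, averaged over ports and time, an input has at most $\epsilon$ discarded transmissions per slot, and an output is idle in a fraction $\epsilon$ of the slots.

Fix an output $j$ and an interval $(t-D,t]$. In this interval, let $A_i$, $T_i$ and $V_i$ count the arrivals, transmissions and discarded transmissions of flow $(i,j)$. Let $I$ count the idle slots of the output, and put $V=\sum_iV_i$. Writing $Q_{ij}$ for the VOQ length, we have
$$T_i=A_i+Q_{ij}(t-D)-Q_{ij}(t)+V_i,\qquad \Big|\sum_iT_i-D\Big|\le I+V+NK. \tag{5}$$

Condition on the seed and on the arrivals up to $t-D$. Run the interval a second time with independent arrivals, and mark the second run with primes. The differences $T_i-T_i'$ are conditionally independent and symmetric. Khintchine's inequality [20] states that $E|\sum_i\pm z_i|\ge(\sum_i z_i^2/2)^{1/2}$ for independent fair signs. With the Cauchy–Schwarz inequality and (5), it gives
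$$\frac1{\sqrt{2N}}\sum_iE|T_i-T_i'|\le E\Big|\sum_i(T_i-T_i')\Big|\le2\,(EI+EV+NK).$$
The two runs share $Q_{ij}(t-D)$, so (5) also gives
$$E|T_i-T_i'|\ge E|A_i-A_i'|-2EQ_{ij}(t)-2EV_i.$$

The variable $A_i-A_i'$ has variance $v\ge D/(2N)\ge1/2$ and fourth moment at most $3v^2+v\le5v^2$. By Hölder's inequality, $E|A_i-A_i'|\ge\sqrt{v/5}\ge\sqrt{D/(10N)}$. Combine these inequalities and average over $j$ and $t$:
$$\bar Q\ge\frac{\sqrt{ND}}{2\sqrt{10}}-\epsilon D-\sqrt{2N}\,(2\epsilon D+NK)\ge0.09\sqrt{ND}.$$
Finally, $\sqrt D=1/(100\epsilon)$ and $N\ge\sqrt D/(200K)$. ∎

By the formula in (2), an output-queued switch has backlog less than $1/(2\epsilon)$ under this traffic. Matching it within a constant factor therefore requires $K=\Omega(\sqrt D)$, even with speculation.

## IV. TICQ: A Scheduler for a Switch with Feedback Delay

TICQ (TImetabled Credit Queueing) serves flows in two ways. A *direct* flow sends against service that a fixed timetable promises. A *scheduled* flow follows an allocation computed from delayed information.

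### A. Parameters and Timetable

Fix $\alpha\in(0,1]$ and let $q=\lceil36/\alpha\rceil$. We choose a small constant $\theta_0<1$ and a large constant $\eta_0$, and then a large constant $K_0$. Assume that $K\ge K_0$ and $\epsilon\ge K^{-2/\alpha}$. Define
$$\gamma=\epsilon/4,\qquad k=\lfloor K/4\rfloor,\qquad \eta=\epsilon K,\qquad \eta_*=\min\{\eta,1\},$$
$$\theta=\theta_0\,\eta_*^{1+\alpha/2},\qquad G=\max\{1,\lceil D\eta_*^{1-\alpha}/K^2\rceil\},\qquad \mu_e=G\lambda_e.$$
These choices give
$$G/\epsilon\le1/\epsilon+(D/K)\,\eta^{-\alpha}. \tag{6}$$

A scheduler for a longer feedback delay also works for a shorter one. In the construction and in the lemmas about it, we therefore increase $D$ to $\lfloor GK^2\eta_*^{\alpha-1}\rfloor$. Then $D\ge K^2$ and
$$\tfrac12\,\mu_eK^2\eta_*^{\alpha-1}\le\lambda_eD\le\mu_eK^2\eta_*^{\alpha-1}. \tag{7}$$

Flows of rate zero are ignored. If $\eta\ge\eta_0$, all flows are direct. Otherwise, the flows with $\mu_e\le\theta$ are direct, and the others are scheduled. A port has fewer than $G/\theta$ scheduled flows. We divide them into at most $G$ *groups* of at most $\lceil1/\theta\rceil$ flows each.

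Let $x_g$ be the total rate of group $g$. Let $x_i$ be $\gamma$ plus the total rate of the direct flows at input $i$, and define $y_j$ in the same way at output $j$. The timetable consists of the following lanes.

- Input $i$ has a *main lane* of rate $(1+\gamma)x_i$.
- Output $j$ has a *main lane* of rate $(1+2\gamma)y_j$. Each direct flow $e$ into $j$ *owns* a sublane of it, of rate $(1+2\gamma)\lambda_e$.
- Each direct flow has a *side lane* of rate $\gamma\lambda_e$ at each of its two ports.
- Each group $g$ has a lane of rate $(1+3\gamma)x_g$ at its port.

The total rate at any port is at most $(1+3\gamma)(1-\epsilon+\gamma)\le1$, so these lanes exist.

### B. Direct Flows

The two side lanes of a direct flow form a token channel, called its *side channel*. The other cells of the flow in the crosspoint buffer are its *main cells*. Let $M_e(t)$ be their number, and put $b_e(t)=(M_e(t)-k)^+$. Let $w_e(t)$ indicate that a main cell is written in slot $t$, and let $o_e(t)$ indicate that $e$ owns slot $t$.

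The input keeps a counter, a form of token bucket [21], which starts at zero and follows
$$u_e(t)=\big(u_e(t-1)+w_e(t)-o_e(t)\big)^+. \tag{8}$$

---

**Input algorithm at input $i$**

1. Append each arriving direct cell, labeled with its flow, to a FIFO *regulator*. In a slot with no such arrival, append a blank item with probability $\gamma/(1-x_i+\gamma)$. An item thus arrives with probability $x_i$.
2. In a slot $t$ of the main lane, remove the head item, if there is one. If it is a cell of flow $e$:
   - (a) if $u_e(t-1)<2k$, write it as a main cell;
   - (b) otherwise, *divert* it to the queue of the side channel.
3. Update the counters by (8).
4. If $t$ is a multiple of $D$, *correct* each counter. To do so, recompute $u_e(t)$ by running (8) from the value $b_e(t-D)$ at time $t-D$.

---

**Output algorithm at output $j$, in a slot of its main lane**

1. If the slot has an owner with more than $k$ main cells, read the oldest main cell of that flow.
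2. Otherwise, read the main cell of the column that was written earliest, if there is one.

---

### C. Scheduled Flows

For these flows we emulate a store-and-forward network, an idea due to Shah, Walton and Zhong [9]. The network is virtual and runs in continuous time.

Each input group $g$ has a FIFO queue. When a cell of the group arrives in slot $t$, its flow label joins this queue at time $t$. The queue releases a label at each point of a Poisson process of rate $(1+\gamma)x_g$. If it is empty, it releases a fresh label, equal to $e$ with probability $\lambda_e/x_g$. The labels in a group are i.i.d. and independent of all arrival and release times of the groups. The releases of the different flows are therefore independent Poisson processes with rates $(1+\gamma)\lambda_e$.

Each release creates a unit job that uses the input group and the output group of its flow. Group $g$ has capacity $(1+2\gamma)x_g$. The jobs are served by the store-and-forward allocation, started in its stationary regime using the shared seed.

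Let $\Phi_e(\tau)$ be the work done on flow $e$ in $[0,\tau]$, with $\Phi_e(\tau)=0$ for $\tau\le0$. Define
$$S_e(\tau)=\Phi_e(\tau-D)+\gamma\lambda_e\tau .$$
In slot $t$, every port can compute these functions on $[0,t]$. Each group assigns the slots of its lane by Lemma 3. This makes every scheduled flow a token channel with
$$\Delta=\ln(\lceil1/\theta\rceil+1)+3\le C\ln K. \tag{9}$$
Real cells use this channel as soon as they arrive. They do not wait for their own virtual jobs.

### D. Discussion

As an example, take a direct flow that carries $K^2/100$ cells per round trip. Ordinary credits would allow it only $K$ cells per round trip. The counter (8) subtracts the promised service, so it has to absorb only the fluctuation, which is of order $K/10$. The correction in step 4 credits the flow with any extra service it has received.

Cells of one flow are interchangeable in all the rules above. Every write can therefore take the oldest cell of the VOQ, and every read the oldest cell of the buffer, so that no cells are reordered.

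An input can compute the occupancy of a side channel from the timetable. It can thus obtain $M_e(t-D)$ from the buffer occupancy. When $\eta\ge\eta_0$, TICQ consequently needs no explicit messages once the timetable is installed. As in [1], the buffers themselves carry the feedback.

## V. System Backlog

### A. Absence of Overflow

**Lemma 5.** TICQ is lossless. Moreover, $b_e(t)\le u_e(t)\le2k$, and a correction never increases a counter.

*Proof:* Step 1 of the output algorithm gives
$$b_e(t)\le\big(b_e(t-1)+w_e(t)-o_e(t)\big)^+. \tag{10}$$
The recursion (8) is monotone in its initial value. The claims about the counter follow by induction, using step 2(a) for the upper bound.

A main cell is written only when $M_e(t-1)<3k$. By Lemma 2 with $\Delta=4$, the side channel occupies at most $9$ places, and $3k+9\le K$. A scheduled flow occupies at most $2\Delta+1\le K$ places, by (9) and the choice of $K_0$. ∎

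### B. Backlog of the Components

**Lemma 6.** At any time, the mean length of a regulator is at most $C/\epsilon$. The same bound holds for the mean number of main cells in a column.

*Proof:* See Appendix B. ∎

The main step is to show that diversions are rare enough for the slow side channels.

**Lemma 7.** If $\mu_e\le\theta$, the side channel of $e$ has mean backlog at most $C(1+\eta)\mu_e^2/\epsilon$ at any time.

**Lemma 8.** If $\eta\ge\eta_0$, every side channel has mean backlog at most $CKe^{-c_1\eta}$ at any time, where $c_1>0$ is an absolute constant.

*Proof of Lemmas 7 and 8:* See Appendix C. ∎

**Lemma 9.** If $\eta<\eta_0$, the scheduled flows have total mean backlog at most $CNG/\epsilon$ at all sufficiently large times.

*Proof:* See Appendix D. ∎

**Theorem 3.** Fix $\alpha\in(0,1]$, and let $K\ge K_0(\alpha)$, $D\ge0$ and $K^{-2/\alpha}\le\epsilon\le3/4$. For every $N$ and all Bernoulli traffic with slack $\epsilon$, TICQ is a lossless $D$-scheduler with
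$$\bar Q\le C\Big(\frac1\epsilon+\frac DK(\epsilon K)^{-\alpha}e^{-c\epsilon K}\Big).$$

*Proof:* At each input, $\sum_e\mu_e\le G$. If $\eta<\eta_0$, Lemmas 6, 7 and 9 give $\bar Q\le CG/\epsilon$.

Suppose that $\eta\ge\eta_0$. Apply Lemma 7 to the flows with $\mu_e\le\theta_0e^{-c_1\eta/2}$. Each input has at most $Ge^{c_1\eta/2}/\theta_0$ other flows, and we apply Lemma 8 to these. Since $K=\eta/\epsilon$, each of the two sets contributes at most $C(1+\eta)e^{-c_1\eta/2}G/\epsilon$ per input.

In both cases, $\bar Q\le C(1+Ge^{-c\eta})/\epsilon$. The theorem follows from (6). ∎

### C. The Square-Root Law

We measure the effect of the feedback delay against the best centralized scheduler, with an allowance of the output-queued order $1/\epsilon$. Define
$$\Pi(K,D)=\sup\frac{Q^*(\lambda,K,D)}{Q^*(\lambda,K,0)+1/\epsilon},$$
where the supremum is over all $N$, all $\epsilon\in(0,3/4]$, and all Bernoulli traffic $\lambda$ with slack $\epsilon$.

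**Theorem 4.** There are absolute constants $c,C>0$ such that, for all $K\ge1$ and $D\ge0$,
$$c\,(1+D/K^2)\le\Pi(K,D)\le C\,(1+D/K^2).$$

*Proof:* Take $\alpha=1$. If $K\ge K_0$ and $\epsilon\ge K^{-2}$, Theorem 3 gives
$$Q^*(\lambda,K,D)\le C(1+D/K^2)/\epsilon. \tag{11}$$
Otherwise, hold every cell for $D$ slots and run a centralized scheduler on the delayed arrivals. This gives $Q^*(\lambda,K,D)\le Q^*(\lambda,K,0)+D$. When $K<K_0$ or $\epsilon<K^{-2}$, we have $D\le CD/(K^2\epsilon)$. The upper bound follows.

For the lower bound, (2) and $Q^*(\lambda,K,D)\ge Q^*(\lambda,K,0)$ give $\Pi\ge1/65$. We may therefore assume that $D\ge4K^2$.

If $K\ge K_0$, take the traffic of Theorem 1 with $\epsilon=1/K$. The numerator is at least $cD/K$. By (11) with $D=0$, the denominator is at most $CK$.

If $K<K_0$, take the traffic of Theorem 1 with $\epsilon=3/4$. The numerator is at least $cD$. The denominator is bounded by the standard argument for maximal matchings. In each slot, serve a maximal matching of the VOQs that were nonempty at its start. Each such VOQ has service at one of its two ports, while the arrival rates at these ports sum to $1/2$. The sum of the squared backlogs of the $2N$ ports thus has drift at most $4N-Q(t)$. Hence $Q^*(\lambda,K,0)\le4$. ∎

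The worst load in this proof is $1-1/K$ for large $K$. At a fixed load, much smaller buffers suffice.

**Corollary 1.** Fix $\epsilon\in(0,3/4]$ and let $D\to\infty$. There are absolute constants $c,C>0$ with the following properties. If $K\le(c/\epsilon)\ln D$, then $W(K,D,\epsilon)\to\infty$. If $K\ge(C/\epsilon)\ln D$, then for large $D$, TICQ has backlog $O(1/\epsilon)$ per port and uses no explicit messages.

*Proof:* Substitute in Theorems 1 and 3. In the second case, $\epsilon K\ge\eta_0$ for large $D$. ∎

## VI. Conclusion

One-cell buffers cannot keep the delay of a crosspoint buffered switch near that of output queueing for all switch sizes once the feedback is slow. For lossless scheduling of Bernoulli traffic, the worst-case penalty is $\Theta(1+D/K^2)$. The critical buffer size is therefore of order $\sqrt D$, and speculation does not reduce it.

The upper bounds assume known rates. We have not optimized their constants or the computation per slot. It remains open whether the factor $(\epsilon K)^{-\alpha}$ in (1) can be removed, and whether the exponent $1/4$ in Theorem 2 is tight.

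## Appendix

### A. Proof of Lemma 3

Add a dummy index so that the $n+1$ functions sum to $r\tau$. Leave the first lane slot unused. For $l\ge1$, give lane slot number $l+1$ to an index with the largest *lag*, defined as $S_e(l/r)$ minus the number of slots already given to $e$. This slot occurs after time $l/r$, so the rule is causal.

Each step adds a nonnegative vector with sum one to the lags, and then subtracts one from the largest lag. After each step, the lags sum to zero and are at least $-1$.

Let $H_i=\sum_{i'=i+1}^{n+1}1/i'$. We claim that, after each step, any $i$ lags sum to at most $iH_i$. If the chosen index is among them, their sum does not increase. Otherwise, adjoin the chosen index to the set. Its lag was the largest before the subtraction, so by induction on the steps the sum of the $i$ lags is at most
$$\frac i{i+1}\big((i+1)H_{i+1}+1\big)=iH_i.$$
In particular, every lag is at most $H_1\le\ln(n+1)$.

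At an integer time $t$, less than two units of the total $rt$ remain unprocessed. Thus $S_e(t)$ minus the number of slots given to $e$ lies in $[-1,\ln(n+1)+2]$. Taking differences proves the lemma. ∎

### B. Proof of Lemma 6

The length of a regulator is at most $4$ plus the supremum of a random walk with drift $-\gamma x_i$ and step variance at most $x_i$. By Kingman's bound, its mean is at most $4+1/(2\gamma)$.

For the rest of the analysis, let an empty regulator release a fictitious item in each main-lane slot. Its label is $e$ with probability $\lambda_e/x_i$, and it is blank otherwise. The labels of the items are independent of their arrival times. Hence the labels released by an input are i.i.d., and they are independent across inputs.

Call a release with label $e$ an *offer* to $e$, and let $a_e(J)$ count these offers in an interval $J$. Every main write and every diversion uses an offer. We have
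$$Ea_e(J)\le(1+\gamma)\lambda_e|J|+4\min\{1,\lambda_e/\gamma\}. \tag{12}$$

Fix an output, and write $y=y_j\in[\gamma,1]$. Let $a(J)$ count the offers to all its direct flows, and let $\sigma(J)$ count its main-lane slots. Then $a(J)$ is a sum of independent Bernoulli variables, and
$$Ea(J)\le2y|J|+4y/\gamma,\qquad \sigma(J)-Ea(J)\ge\gamma|J|-8y/\gamma. \tag{13}$$

The output uses every main-lane slot in which a main cell is present. The number of main cells in its column is therefore at most
$$Y(t)=\max_{0\le s\le t}\{a(s,t]-\sigma(s,t]\}.$$
Put $\vartheta=\gamma/(2y)\le1/2$. As $J=(s,t]$ grows to the left, the process
$$\exp\{\vartheta(a(J)-Ea(J))-\vartheta^2Ea(J)\}$$
is a supermartingale. By (13), it is at least $e^{\vartheta z-1}$ whenever $a(J)-\sigma(J)\ge8y/\gamma+z$. Thus
$$P\big(Y(t)\ge8y/\gamma+z\big)\le e^{1-\gamma z/(2y)}. \tag{14}$$
Integrating gives $EY(t)\le C/\gamma$. ∎

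### C. Lemmas for the Side Channels

Fix a direct flow $e$, and drop its subscript from $\lambda$, $\mu$, $u$ and $b$. All intervals are truncated at time $0$. Put $X(J)=a_e(J)-o_e(J)$, and call $J$ *heavy* if $X(J)\ge k$.

By (12), $EX(J)\le8-\gamma\lambda|J|$. Since $k-8\ge K/5$, a heavy interval satisfies
$$a_e(J)-Ea_e(J)\ge K/5+\gamma\lambda|J|. \tag{15}$$
By (8) and Lemma 5,
$$u(t)\le u(s)+k-1\quad\text{if $(s,t]$ contains no heavy interval.} \tag{16}$$
By (10), the same statement holds for $b$.

**Lemma 10.** Divide time into blocks of $H$ slots, and let $d=\gamma\lambda H/(9K)$. Suppose that an integer $h\ge1$, a number $p\le\min\{1/2,d/16\}$, and events $\mathcal E_{f,n}$, for $f\ge1$ and $n\ge0$, satisfy the following conditions.

- If block $f$ contains a heavy interval, then $\mathcal E_{f,0}$ occurs.
- If a cell is diverted in block $f$, then $\mathcal E_{f,n}$ occurs for some $n$.
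- The event $\mathcal E_{f,n}$ depends only on the offers in the $2^nh$ blocks ending with block $f$, and has probability at most $8^{-n}p$.

Then the side channel has mean backlog at most $CKp(1+h/d)$ at any time.

*Proof:* Consider first a stretch of slots that contains no heavy interval. Let its first and last diversions occur in slots $t_1$ and $t_2$. Then $u(t_1-1)=u(t_2-1)=2k$. By (16), the counter does not reach zero between these times. Corrections only lower it, so $[t_1,t_2-1]$ contains at least as many main writes as owned slots. It therefore contains at most $X([t_1,t_2-1])\le k-1$ diversions. The whole stretch contains at most $k$.

Scan block $f$ from left to right, and cut it whenever the current piece first contains a heavy interval. Let $\nu_f$ be the number of cuts. The offers after a cut are independent of those before it, so $P(\nu_f\ge r)\le p^r$. Each piece contains at most $k+1\le K$ diversions. The number $F_f$ of diversions in the block thus satisfies
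$$F_f\le K\Big(\nu_f+\sum_{n\ge0}\mathbf 1_{\mathcal E_{f,n}}\Big).$$

Let $F(s,t]$ count the diversions in $(s,t]$. By Lemma 2 with $\Delta=4$, the backlog at time $t$ is at most
$$\max_{s\le t}\{9F(s,t]-\gamma\lambda(t-s)\}.$$
Here we used $F+8\le9F$ for $F\ge1$. An interval that meets $r$ blocks has length at least $(r-2)H$. The two most recent blocks contribute at most $CKp$ in expectation. The earlier blocks contribute at most $9K$ times the supremum of the backward partial sums of
$$\Big(\nu_f-\frac d2\Big)+\sum_{n\ge0}\Big(\mathbf 1_{\mathcal E_{f,n}}-\frac d{2^{n+2}}\Big).$$

We bound the supremum for each term separately. Independent nonnegative integer variables with tails at most $(p')^r$, where $p'\le1/2$, are dominated by i.i.d. geometric variables with mean at most $2p'$ and variance at most $4p'$. If $d'\ge4p'$ is subtracted at each step, Kingman's bound gives a mean supremum of at most $4p'/d'$.

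The $\nu_f$ are independent, so they contribute at most $8p/d$. For each $n$, split the blocks into $2^nh$ residue classes. The indicators within one class are independent, so the $n$th term contributes at most
$$2^nh\cdot4\cdot8^{-n}p\cdot2^{n+2}/d=16\cdot2^{-n}hp/d.$$
Summing over $n$ completes the proof. ∎

*Proof of Lemma 8:* Take $H=\lceil K^2/\lambda\rceil$ and $h=2$, so that $d\ge\eta/36$. Let $\mathcal E_{f,0}$ be the event that the union of blocks $f-1$ and $f$ contains a heavy interval, or that $f\ge2$ and block $f-1$ has $X>-2k$. Let the other events be empty.

Outside $\mathcal E_{f,0}$, the counter is zero at some time in block $f-1$, or at time $0$ if $f=1$. By (16), no cell is then diverted in block $f$.

To bound the probability, cut the two blocks into at most $\eta+1$ pieces of $\lceil K/(\gamma\lambda)\rceil$ slots, the last one possibly shorter. By (15), a heavy interval that meets exactly $n$ pieces has a deviation of at least $nK/10$. The mean number of offers in $n$ pieces is at most $5nK/\gamma$. By (3) and a union bound, a heavy interval exists with probability at most
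$$(\eta+1)\sum_{n\ge1}2e^{-cn\eta}.$$

A block with $X>-2k$ has a deviation of at least $\gamma K^2-2k-8\ge\eta K/8$, and its mean number of offers is at most $5K^2$. By (3), this has probability at most $2e^{-c\eta^2}$. We may therefore take $p=Ce^{-c_1\eta}$. For large $\eta_0$, Lemma 10 applies and gives the claim. ∎

*Proof of Lemma 7:* The constants in this proof do not depend on $\theta_0$. Take $H=D$. By (7), $d\ge c\eta\mu$. Fix a block $f$, and put
$$t_0=\max\{0,(f-2)D\},\qquad R=\lceil16\gamma^{-2}\mu^{-1/6}\rceil.$$
The counter values used in block $f$ are obtained by running (8) from $b(t_0)$. A diversion in this block therefore requires a heavy interval in $(t_0,fD]$, or $b(t_0)>k$.

Let $s_0\le t_0$ be the last time at which the column of $e$ had no main cell. Then $a(s_0,t_0]\ge\sigma(s_0,t_0]$. For $n\ge1$, let $\mathcal E_{f,n}$ be the event that $a(J)\ge\sigma(J)$ for some interval $J$ ending at $t_0$ with $2^{n-1}R<|J|\le2^nR$.

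By (13), this event requires a deviation of at least $\gamma2^nR/4$ among offers with total mean at most $3\cdot2^nR$. By (3),
$$P(\mathcal E_{f,n})\le2\exp(-c\,2^n\mu^{-1/6})\le C\,8^{-n}\mu^6.$$
If none of these events occurs, then $s_0\ge t_0-R$. We now define $\mathcal E_{f,0}$ to cover the remaining diversions, and show that its probability is at most $C\mu^6$.

*Case 1: $\mu\le\eta_*^3$.* Let $\mathcal E_{f,0}$ be the event that $(t_0-R,fD]$ contains a heavy interval. This suffices, because $b(s_0)=0$, so $b(t_0)>k$ requires a heavy interval in $(s_0,t_0]$.

By (7) and (12), the mean number $v$ of offers to $e$ in $(t_0-R,fD]$ satisfies
$$v/K^2\le C\mu^{5/6}\eta_*^{-2}\le C\mu^{1/6}.$$
Now (15) and (4) give the bound, since $q\ge36$.

*Case 2: $\eta_*^3<\mu\le\theta$.* In this case $\eta<\sqrt{\theta_0}<1$, and every direct flow has rate at most $\eta^{1+\alpha/2}$. It suffices to obtain a probability of at most $C\eta^{18}$. Put
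$$\ell=\lfloor k/(8\eta^{1+\alpha/2})\rfloor,\qquad J_0=(t_0-\ell,t_0].$$
We have $\ell\le R$. For small $\theta_0$, we also have $\gamma\ell\ge c\eta^{-\alpha/2}\ge32$. Let $\mathcal E_{f,0}$ be the union of the following four events:

1. $(t_0,fD]$ contains a heavy interval.
2. $a_e(J_0)>k$.
3. $\sum_{e'}(a_{e'}(J_0)-k)^+\ge y\ell/4$, where $e'$ ranges over the direct flows of the column.
4. $a(J)-\sigma(J)\ge y\ell/2$ for some $J=(s,t_0-\ell]$ with $s\ge t_0-R$.

We first check that these events cover the remaining diversions. Suppose that $s_0\ge t_0-R$, that $b(t_0)>k$, and that event 2 fails. Call a main cell *old* if it was written by time $t_0-\ell$. Since $M_e(t_0)>2k$, an old cell is present throughout $J_0$. In particular, $s_0<t_0-\ell$.

Every main-lane slot in $J_0$ is then used, and step 2 of the output algorithm reads only old cells. Step 1 reads a newer cell of $e'$ only when more than $k$ newer cells of $e'$ are present. It therefore reads at most $(a_{e'}(J_0)-k)^+$ newer cells of $e'$. Consequently,
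$$y\ell-4\le\sigma(J_0)\le a(s_0,t_0-\ell]-\sigma(s_0,t_0-\ell]+\sum_{e'}(a_{e'}(J_0)-k)^+.$$
Since $y\ell\ge32$, event 3 or event 4 occurs.

We next bound the four probabilities. For event 1, the mean number $v$ of offers satisfies $v/K^2\le C\mu/\eta\le C\eta^{\alpha/2}$. By (15) and (4), its probability is at most $C\eta^{18}$.

For events 2 and 3, (12) gives $Ea_{e'}(J_0)\le k/2$. Hence $P(a_{e'}(J_0)\ge k)\le2e^{-cK}$ by (3). A sum $Z$ of independent Bernoulli variables satisfies $E(Z-k)^+\le EZ\cdot P(Z\ge k)$, since each success beyond the $k$th requires $k$ other successes. Also, $Ea(J_0)\le3y\ell$. By Markov's inequality, events 2 and 3 have total probability at most $Ce^{-cK}$. This is at most $C\eta^{18}$, because $\eta\ge K^{-2/\alpha}$.

For event 4, we have $8y/\gamma\le y\ell/4$. By (14), its probability is at most $e^{1-\gamma\ell/8}\le C\eta^{18}$. This completes Case 2.

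In both cases, we may take $p=C\mu^6$ and $h=\lceil R/D\rceil+2$. Since $D\ge K^2$ and $\mu\le\eta_*$, we have $h\le C\mu^{-3}$ and $d\ge c\mu^2$. For small $\theta_0$, the condition $p\le\min\{1/2,d/16\}$ therefore holds. Lemma 10 bounds the mean backlog by
$$CK\mu^6\Big(1+\frac1{\eta\mu^4}\Big)\le C(1+\eta)\frac{\mu^2}\epsilon.\qquad∎$$

### D. Proof of Lemma 9

Let $Z_e(t)$ be the number of labels of $e$ in its virtual FIFO queue, plus the unfinished work of $e$ in the virtual network.

A virtual FIFO queue has drift $-\gamma x_g$ and variance at most $3x_g$ per slot. By Kingman's bound, its mean length is at most $1+3/(2\gamma)$. Each resource of the network has $\rho_g/(1-\rho_g)=(1+\gamma)/\gamma$. There are at most $2NG$ groups, so
$$\sum_eEZ_e(t)\le CNG/\epsilon. \tag{17}$$

Fix a scheduled flow $e$. The work brought by the cells arriving in $(s-D,t-D]$ is either done in that interval or counted in $Z_e(t-D)$. Hence
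$$S_e(s,t]\ge A_e(s-D,t-D]-Z_e(t-D)+\gamma\lambda_e(t-s).$$
Put $L(s)=A_e(s-D,s]$. By Lemma 2, the backlog of $e$ at time $t$ is at most $2\Delta+Z_e(t-D)+U$, where
$$U=\max_{0\le s\le t}\{L(t)-L(s)-\gamma\lambda_e(t-s)\}.$$
Since $L(t)\le D$, the terms with $s<D$ are negative for large $t$ and can be dropped.

Let $m=\lambda_eD$. Let $\xi_n$ be the maximum of $|L(s)-m|$ over $s\ge D$ with $nD\le t-s<(n+1)D$. Then
$$U\le2\max_{n\ge0}(\xi_n-n\gamma m).$$
By (4), $P(\xi_n\ge z)\le C(m/z^2)^q$ for $z\ge4q$.

Put $\beta=\mu_e/\epsilon$. From (7), together with $\mu_e>\theta$, $\eta<\eta_0$ and $\eta_*\ge K^{1-2/\alpha}$, we obtain
$$\beta\ge cK^{\alpha/2},\qquad \frac m{\beta^2}\le C\eta_*^{\alpha/2},\qquad \frac\beta{\gamma m}\le8\eta_*^{-2}.$$
For large $K_0$, the first inequality and (9) give $\beta\ge\max\{4q,\Delta\}$. Since $q\alpha/2\ge2$,
$$EU\le2\beta+C\sum_{n\ge0}\int_{\beta+n\gamma m}^\infty\Big(\frac m{z^2}\Big)^qdz\le2\beta+C\beta\Big(\frac m{\beta^2}\Big)^q\Big(1+\frac\beta{\gamma m}\Big)\le C\beta.$$

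The mean backlog of $e$ is therefore at most $EZ_e(t-D)+C\mu_e/\epsilon$. Sum over the scheduled flows, using (17) and $\sum_e\mu_e\le NG$. ∎
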